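# Almost sure step-size limits of the randomized dual proximal gradient for diagonal quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a step the asynchronous dual proximal gradient of Notarnicola and Notarstefano can take when the nodes have i.i.d. exponential timers and a common step-size $\alpha$. We consider unconstrained quadratic costs with diagonal Hessians bounded below by $\sigma$, on connected graphs of degree at most $\Delta$, with $\Delta$ large. Let
$$\theta(\Delta)=\frac{\log\Delta}{\Delta(\log\log\Delta)^2}.$$
On every such graph the algorithm converges almost surely if $\alpha\le(2/3-\varepsilon)\sigma\theta(\Delta)$. On $\Delta$-regular graphs of sufficiently large girth, every $\alpha\ge(2+\varepsilon)\sigma\theta(\Delta)$ makes it diverge almost surely on some problem of this class. For identical Hessians on Ramanujan graphs of large girth, the threshold is $(2+o(1))\sigma\theta(\Delta)$. This exceeds the limit for convergence of the expected dual cost by an unbounded factor. It lies below the published step-size $\sigma/\sqrt{4\Delta+1}$, whose convergence guarantee therefore fails.

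## 1 Introduction

Processors that solve an optimization problem over a network without a common clock usually have to fix their step-sizes in advance, from little more than degrees and convexity parameters. It is therefore important to know which step-sizes are safe.

In [1], and in its journal version [2], each node wakes up at random and takes a proximal gradient step on its own multipliers. Theorem 4.2 of [1] asserts convergence in probability for step-sizes $\alpha_i\le1/L_i$, where
$$L_i=\Big(\sigma_i^{-2}+\sum_{j\in\mathcal N_i}(\sigma_i^{-1}+\sigma_j^{-1})^2\Big)^{1/2}\tag{1}$$
and $\sigma_i$ is the convexity parameter of node $i$. This grows like the square root of the degree, whereas the block Lipschitz constant it is meant to bound can be $(|\mathcal N_i|+1)/\sigma_i$ or more. With the correct constants, the coordinate descent results of [3], [4] allow step-sizes of order $\sigma/\Delta$. Block gossip with relaxation parameter in $(0,2)$ is analyzed in [5], and dual updates with a choice of neighbor in [6].

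These analyses control the expected cost or squared error. For the algorithm of [1] on a regular graph, no such analysis can go beyond $4\sigma/(\Delta+3)$ (Remark 2.3). Almost sure stability can survive the loss of mean-square stability [7], and for stochastic gradient descent it is characterized by the sign of a Lyapunov exponent in [8]. We know of no earlier work that locates this change of sign as a function of the degree of a network.

We make two contributions, both for unconstrained diagonal quadratic costs, a common step-size and large $\Delta$. First, we prove almost sure convergence up to $(2/3-\varepsilon)\sigma\theta(\Delta)$ on every connected graph, whatever its size and however different the local curvatures. For identical Hessians on Ramanujan graphs, the constant improves to $2-\varepsilon$.

Second, we construct problems that diverge almost surely from $(2+\varepsilon)\sigma\theta(\Delta)$ on, for every connected regular graph of sufficiently large girth. They belong to the class of [1] and have the same Hessian at all nodes. Hence no rule based only on degrees and convexity parameters can exceed this value.

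The following heuristic explains the scale. Let $c=\alpha\Delta/\sigma\ge1$. A waking node multiplies its disagreement by about $1-c$, and its neighbors damp the disagreement at rate $c$. The $p$-th moment of this scalar process grows at rate $(c-1)^p-1-pc$. For large $c$ this is negative when $p-1$ is below about $2/(c\log c)$. The disagreement also spreads to $\Delta$ neighbors, which feeds back a $p$-th moment of relative size $c\Delta^{1-p}$. The threshold is the point at which no $p$ controls both effects.

Two ideas are borrowed. Lemma 3.3 is a variant of the localization of electrical flows [9], and its use of heat flow and entropy dissipation follows [10]. The divergence proof adapts the embedded branching processes used for branching random walks [11]. Here it must also cope with cancellations of signs and with a finite graph.

Section 2 describes the model. Sections 3 and 4 prove convergence and divergence, respectively. Section 5 gives a small example on which rule (1) fails.

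**Notation.** The unit vectors are $\mathbf e_i$. Each edge $e=\{i,j\}$ has an arbitrary orientation, and $b_e=\mathbf e_i-\mathbf e_j$. The *star* of $i$ is $\{i\}\cup\mathcal N_i$, and $n_i=|\mathcal N_i|$. We set $\mathcal L_i=\sum_{e\ni i}b_eb_e^T$, so that $\mathcal L=\frac12\sum_i\mathcal L_i$ is the graph Laplacian. The adjacency matrix is $\mathrm{Adj}$. Vector inequalities are entrywise, unmarked norms are Euclidean or spectral, and $C$ denotes absolute constants.

## 2 Problem set-up and network model

The nodes of a finite, connected, undirected graph $\mathcal G$, with $n\ge2$ nodes and degrees at most $\Delta$, minimize $\sum_i(f_i(x)+g_i(x))$ over $x\in\mathbb R^d$.

**Assumption 2.1 (Diagonal quadratic costs).** For every $i$, $g_i=0$ and $f_i(x)=\frac12x^TQ_ix+r_i^Tx$, where $Q_i$ is diagonal and $Q_i\succeq\sigma I\succ0$.

**Assumption 2.2 (Exponential timers).** The nodes wake up at the points of independent Poisson processes $N_i$ of rate one.

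Here $t$ is physical time, and $\tilde N_i(t)=N_i(t)-t$. Since $g_i=0$, the multipliers $\mu_i$ of [1], initialized at zero, stay there. Node $i$ holds $\lambda_i^j$, $j\in\mathcal N_i$, and
$$x_i^\star=\arg\min_x\Big\{f_i(x)+x^T\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)\Big\}.$$
With a common step-size, Algorithm 2 of [1] reads as follows.

> **Algorithm 1.** When node $i$ wakes up, it adds $\alpha(x_i^\star-x_j^\star)$ to $\lambda_i^j$ for all $j\in\mathcal N_i$. The nodes of its star then recompute their primal variables.

Let $y$ collect the multipliers. The dual cost is $\Gamma(y)=\sum_if_i^*\big(-\sum_j(\lambda_i^j-\lambda_j^i)\big)$, with minimum $\Gamma^\star$.

The $d$ coordinates decouple, so take $d=1$, write $q_i$ for $Q_i$, and let $Q=\operatorname{diag}(q_1,\dots,q_n)$. Let $x_i$ be the difference between $x_i^\star$ and the optimal solution. Direct substitution gives
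$$\sum_iq_ix_i=0,\qquad \Gamma(y)-\Gamma^\star=\tfrac12\sum_iq_ix_i^2,$$
and shows that a wake-up of $i$ acts by
$$x\mapsto A_ix,\qquad A_i=I-\alpha Q^{-1}\mathcal L_i.\tag{2}$$
We write $x(t)=\Phi_tx(0)$. Multiplying $\alpha$ and $Q$ by the same number leaves (2) unchanged.

**Remark 2.3 (The limit in expectation).** Let $\mathcal G$ be $\Delta$-regular and $Q=I$. The matrix $\mathbb E[xx^T]$ evolves with generator $\mathcal T(S)=\sum_i(A_iSA_i-S)$, which is self-adjoint for the trace inner product. If $\Pi$ is the projector onto $\mathbf 1^\perp$, then
$$\langle\Pi,\mathcal T\Pi\rangle=\sum_i\operatorname{tr}(A_i^2-I)=n\alpha\Delta\big(\alpha(\Delta+3)-4\big).$$
For $\alpha>4/(\Delta+3)$, the quantity $\operatorname{tr}(\mathrm e^{t\mathcal T}\Pi)=\langle\Pi,\mathrm e^{t\mathcal T}\Pi\rangle$ therefore grows exponentially. So does the expected dual cost for some initial condition.

## 3 Convergence for long step-sizes

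In this section $q_i\ge1$, $c=\alpha\Delta$ and $c_i=\alpha n_i/q_i\le c$.

### 3.1 Error decomposition

The matrix $H_s=\mathrm e^{-sQ^{-1}\mathcal L}Q^{-1}$ is symmetric and entrywise nonnegative. It satisfies $H_sQ\mathbf 1=\mathbf 1$ and $H_{s+s'}=H_sQH_{s'}$. In particular, its column sums are at most one. Variation of constants in (2) gives
$$x(t)=H_{2\alpha t}Qx(0)-\alpha\sum_i\int_0^t\sum_{j\in\mathcal N_i}H_{2\alpha(t-s)}(\mathbf e_i-\mathbf e_j)(x_i-x_j)(s-)\,d\tilde N_i(s).$$

We separate the effect of each node on itself. Let $a_i=n_i^{-1}\sum_{j\in\mathcal N_i}(x_i-x_j)$ and
$$\zeta_i(t)=-c_i\int_0^t\mathrm e^{-2c_i(t-s)}a_i(s-)\,d\tilde N_i(s),\qquad \xi=x-\zeta.\tag{3}$$
Define
$$\omega_i(s)=q_i^{-1}\mathrm e^{-sn_i/q_i},\qquad \kappa_s(e;i,j)=b_e^T\big(H_s(\mathbf e_i-\mathbf e_j)-\omega_i(s)\mathbf e_i\big).$$
Then
$$b_e^T\xi(t)=b_e^TH_{2\alpha t}Qx(0)-\alpha\sum_i\int_0^t\sum_{j\in\mathcal N_i}\kappa_{2\alpha(t-s)}(e;i,j)(x_i-x_j)(s-)\,d\tilde N_i(s).\tag{4}$$

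Fix $p=1+\delta$ with $0<\delta\le1/2$, and a horizon $T<\infty$. Write $\langle\phi\rangle=\int_0^T\mathbb E|\phi(t)|^p\,dt$ and
$$V_e=\langle b_e^Tx\rangle,\qquad Y_e=\langle b_e^T\xi\rangle,\qquad Z_i=\langle\zeta_i\rangle.$$
These are finite, because the number of wake-ups has all exponential moments. Finally, let
$$(\mathcal AV)_i=n_i^{-1}\sum_{e\ni i}V_e,\qquad(\mathcal BZ)_{\{i,j\}}=Z_i+Z_j,\qquad\mathcal R=\mathcal B\mathcal A.$$
The matrix $\mathcal R$ is symmetric and nonnegative with row sums $2$, so $\|\mathcal R\|=2$.

### 3.2 Algorithm analysis

**Lemma 3.1 (Local overshoot).** Let $0<\varepsilon\le1$ and $c\ge1$. Suppose that $(2c)^\delta\le2$ and $c((2c)^\delta-1)\le2-\varepsilon$. Then
$$Z\le\tfrac18\mathcal AV+\frac{Cc}{\varepsilon}\big(\mathcal AY+\alpha^\delta\mathcal A\mathcal RV\big).$$

*Proof.* Apply Lemma A.1 to (3) and use $\langle a_i\rangle\le(\mathcal AV)_i$. This gives
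$$Z_i\le c_i^\delta(\mathcal AV)_i,\qquad \Big\langle n_i^{-1}\sum_{j\in\mathcal N_i}\zeta_j\Big\rangle\le n_i^{-p}\sum_{j\in\mathcal N_i}c_j^\delta(\mathcal AV)_j\le2n_i^{-\delta}(\mathcal A\mathcal RV)_i.\tag{5}$$
The first bound settles the nodes with $c_i^\delta\le1/8$.

At any other node, $n_i^{-\delta}\le8\alpha^\delta$. Put
$$\rho_i=a_i-\zeta_i=n_i^{-1}\sum_{j\in\mathcal N_i}(\xi_i-\xi_j)-n_i^{-1}\sum_{j\in\mathcal N_i}\zeta_j.$$
By (5), $\langle\rho_i\rangle\le C(\mathcal AY+\alpha^\delta\mathcal A\mathcal RV)_i$. It remains to prove $Z_i\le(3c/\varepsilon)\langle\rho_i\rangle$.

Between wake-ups of $i$ we have $\dot\zeta_i=c_i(\rho_i-\zeta_i)$. By convexity, the derivative of $|\zeta_i|^p$ is then at most $c_i(|\rho_i|^p-|\zeta_i|^p)$. At a wake-up of $i$, the value $|\zeta_i|^p$ becomes
$$|(1-c_i)\zeta_i-c_i\rho_i|^p\le(|1-c_i|+c_i)^\delta\big(|1-c_i||\zeta_i|^p+c_i|\rho_i|^p\big).$$
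If $c_i\le1$, the total expected rate of change is thus at most $2c_i(|\rho_i|^p-|\zeta_i|^p)$. If $c_i>1$, it is at most
$$\big[(c_i-1)((2c)^\delta-1)-2\big]|\zeta_i|^p+3c|\rho_i|^p\le-\varepsilon|\zeta_i|^p+3c|\rho_i|^p.$$
Integrate over $[0,T]$ and use $\zeta_i(0)=0$. $\square$

For $\Delta\ge\mathrm e^4$, define
$$\gamma=\frac2{\log\Delta},\qquad k_s(e,e')=b_e^TH_sb_{e'},\qquad K(e,e')=\int_0^\infty|k_s(e,e')|^{1+2\gamma}ds.$$

**Lemma 3.2 (Feedback through the network).** If $2\gamma<\delta$, then
$$Y\le Y^0+C\alpha^\delta(K+\mathcal R)V,$$
where $Y^0$ is finite and independent of $T$.

*Proof.* For any node $u$, the vector $h=H_s\mathbf e_u$ satisfies $q_i\dot h_i=\sum_{j\in\mathcal N_i}h_j-n_ih_i$, and the sum lies in $[0,1]$. Hence $0\le h_i-\omega_i(s)1_{\{u=i\}}\le1/n_i$. By symmetry of $H_s$, all entries of $H_s\mathbf e_i-\omega_i(s)\mathbf e_i$ lie in $[0,1/n_i]$. Since also $\sum_j|b_e^TH_s\mathbf e_j|\le2$,
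$$\sum_{j\in\mathcal N_i}|\kappa_s(e;i,j)|\le3.$$

Abbreviate these coefficients to $\kappa_j$. For real numbers $z_j$, Hölder's inequality gives
$$\Big|\sum_j\kappa_jz_j\Big|^p\le\Big(\sum_j|\kappa_j|^{1-2\gamma/\delta}\Big)^\delta\sum_j|\kappa_j|^{1+2\gamma}|z_j|^p.$$
The first factor is at most $3\Delta^{2\gamma}=3\mathrm e^4$. Moreover,
$$|\kappa_j|^{1+2\gamma}\le2|k_s(e,\{i,j\})|^{1+2\gamma}+2\omega_i(s)1_{\{i\in e\}},\qquad\int_0^\infty\omega_i(s)\,ds=\frac1{n_i}.$$
Apply Lemma A.1 to (4) and integrate in $t$. The time change turns the factor $\alpha^p$ into $\alpha^\delta/2$. The initial term decays exponentially, and its integral over $[0,\infty)$ gives $Y^0$. $\square$

We call a $\Delta$-regular graph *Ramanujan* if all its adjacency eigenvalues, except a simple eigenvalue $\Delta$, have modulus at most $2\sqrt{\Delta-1}$.

**Lemma 3.3 (Heat kernel bound).** For every graph of degree at most $\Delta$ and all $q_i\ge1$, $\|K\|\le C\log^2\Delta$. If the graph is $\Delta$-regular and Ramanujan and the $q_i$ are equal, then $\|K\|\le8$.

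*Proof.* Since $K$ is symmetric and nonnegative, it suffices to bound $w^TKw$ for unit vectors $w\ge0$. Put
$$F(s)=\sum_{e,e'}w_ew_{e'}|k_s(e,e')|^{1+\gamma},\qquad u_s(v,e)=|b_e^TH_s\mathbf e_v|.$$
We have $\sum_vq_vu_s(v,e)\le2$. Thus $z_v=(u_s(v,e)u_{s'}(v,e'))^{1/2}$ satisfies $\sum_vq_vz_v\le2$. The semigroup identity and Jensen's inequality yield
$$|k_{s+s'}(e,e')|^{1+\gamma}\le\Big(\sum_vq_vz_v^2\Big)^{1+\gamma}\le2\sum_vq_vz_v^{2+\gamma}.\tag{6}$$

With $h=H_s\mathbf e_v$, define
$$I_s(v)=\sum_{e=\{i,j\}}(h_i-h_j)(h_i^\gamma-h_j^\gamma),\qquad J_s(v)=\sum_{e=\{i,j\}}w_e^2(h_i+h_j).$$
Then $\sum_vq_vJ_s(v)=2$. The quantity $\sum_iq_ih_i^{1+\gamma}$ starts at $q_v^{-\gamma}\le1$ and has derivative $-(1+\gamma)I_s(v)$. Hence $\int_0^\infty I_s(v)\,ds\le1$.

For $a\ge b\ge0$ we have $(a-b)^{2+\gamma}\le\gamma^{-1}a(a-b)(a^\gamma-b^\gamma)$. By Cauchy–Schwarz,
$$\Big(\sum_ew_eu_s(v,e)^{1+\gamma/2}\Big)^2\le\gamma^{-1}I_s(v)J_s(v).$$
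Together with (6) and the arithmetic–geometric mean inequality, this gives
$$F(s+s')\le\gamma^{-1}\sum_vq_v\big(I_s(v)J_{s'}(v)+I_{s'}(v)J_s(v)\big).$$
Integration over $[0,S]^2$ shows that $\int_0^SsF(s)\,ds\le4S/\gamma$. Therefore
$$\int_{S/2}^SF(s)\,ds\le8/\gamma\qquad\text{for every }S>0.\tag{7}$$

We have $|k_s(e,e')|\le2$ and $\sum_{e'}|k_s(e,e')|\le2\Delta$, so times $s\le1/\Delta$ contribute at most $8$ to $w^TKw$. The nonzero eigenvalues of the symmetric matrix $k_s$ have the form $\lambda\mathrm e^{-s\lambda}$ with $\lambda>0$, so $|k_s(e,e')|\le1/s$. Applying (7) with $S=2^{j+1}/\Delta$ gives
$$w^TKw\le8+\frac8\gamma\sum_{j\ge0}(\Delta2^{-j})^\gamma\le\frac C{\gamma^2}.$$

For the second claim, let $q_i=q$, $\nu=1+2\gamma$ and $P=\mathrm{Adj}/\Delta-\mathbf 1\mathbf 1^T/n$. The operator norms of $P$ on $\ell_1$ and $\ell_2$ are at most $2$ and $2/\sqrt\Delta$. By Riesz–Thorin interpolation, its norm on $\ell_\nu$ is at most $2\Delta^{-\gamma}<1/2$. Since $H_sb_e=q^{-1}\mathrm e^{-s\Delta(I-P)/q}b_e$,
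$$\sum_{e'}|k_s(e,e')|^\nu\le2\Delta\|H_sb_e\|_\nu^\nu\le\frac{4\Delta}q\mathrm e^{-s\Delta/(2q)}.$$
The row sums of $K$ are therefore at most $8$. $\square$

**Theorem 3.4.** For every $\varepsilon\in(0,2/3)$ there is $\Delta_0$ such that the following holds for $\Delta\ge\Delta_0$. Under Assumptions 2.1 and 2.2, suppose that either

1. $\mathcal G$ is connected with degrees at most $\Delta$, and $0<\alpha\le(2/3-\varepsilon)\sigma\theta(\Delta)$; or
2. $\mathcal G$ is $\Delta$-regular and Ramanujan, the $Q_i$ are equal, and $0<\alpha\le(2-\varepsilon)\sigma\theta(\Delta)$.

Then, for every initial choice of the $\lambda_i^j$, almost surely the primal errors of Algorithm 1 and $\Gamma(y(t))-\Gamma^\star$ decay exponentially, and $y(t)$ converges to a minimizer of $\Gamma$.

*Proof.* By scaling, assume that $\sigma=1$ and that $\alpha$ equals its upper bound. Take $\delta=3\log\log\Delta/\log\Delta$ in case 1 and $\delta=\log\log\Delta/\log\Delta$ in case 2. As $\Delta\to\infty$, we have $c\to\infty$ and $(2c)^\delta\to1$. Also $c((2c)^\delta-1)$ tends to $2-3\varepsilon$ in case 1 and to $2-\varepsilon$ in case 2. So Lemma 3.1, with $\varepsilon/2$, and Lemma 3.2 apply for large $\Delta$.

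From $x=\xi+\zeta$ we get $V\le2Y+2\mathcal BZ$. Substituting the two lemmas gives
$$\|V\|\le C_0+\Big(\frac12+\frac C\varepsilon\,c\,\alpha^\delta(1+\|K\|)\Big)\|V\|,$$
with $C_0$ finite and independent of $T$. In both cases Lemma 3.3 gives
$$c\,\alpha^\delta(1+\|K\|)\le Cc/\log\Delta\longrightarrow0.$$
Hence, for large $\Delta$, $\|V\|$ is bounded uniformly in $T$.

Restrict $\Phi_t$ to the invariant subspace $\sum_iq_ix_i=0$, where the edge differences define a norm. Applying the bound to a basis gives $\int_0^\infty\mathbb E\|\Phi_t\|^pdt<\infty$. So $\mathbb E\|\Phi_{t_0}\|^p<1$ for some $t_0>0$. By independence of increments,
$$\mathbb E\sup_{kt_0\le t\le(k+1)t_0}\|x(t)\|^p$$
decays geometrically in $k$. The Borel–Cantelli lemma gives almost sure exponential decay.

A wake-up changes $y$ by $O(\|x\|)$, and the number of wake-ups grows linearly. Thus $y(t)$ converges, and its limit has cost $\Gamma^\star$. $\square$

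## 4 Divergence on graphs of large girth

Fix $\varepsilon>0$. Let $Q=I$, $\alpha=(2+\varepsilon)\theta(\Delta)$ and $c=\alpha\Delta$, and set
$$\delta=\frac{2+\varepsilon/2}{c\log c},\qquad p=1+\delta,\qquad\bar p=1+\frac1{\log c}.$$
Throughout the section $\Delta$ is sufficiently large in terms of $\varepsilon$, so $p<\bar p$. Constants $C_\Delta$ may depend on $\Delta$ and $\varepsilon$.

### 4.1 Amplification on the infinite tree

We first define $\Phi_T$ on the infinite $\Delta$-regular tree. Start with the star of a node $u$ at time $T$ and move backward in time. Whenever a node whose star meets the current set wakes up, add its star to the set. We call this the *exploration from $u$*. A set of size $s$ grows by at most $\Delta+1$ nodes at rate at most $(\Delta+1)s$, so the exploration is almost surely finite. It determines $\Phi_Tx$ on the star of $u$, for every $x$.

Let $\ell_v=\Delta\mathbf e_v-\sum_{j\in\mathcal N_v}\mathbf e_j$. For nodes $u,v$ at distance $m$, put
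$$X_m(T)=\ell_u^T\Phi_T\ell_v.$$
Call $(m,\beta,\pi)$ *admissible* if there is $T$ such that, for all such $u,v$ and every vector $x$,
$$\mathbb P\big(|\ell_u^T\Phi_Tx|\ge\beta|\ell_v^Tx|\big)\ge\pi.$$
By the Markov property, admissible triples $(m,\beta,\pi)$ and $(m',\beta',\pi')$ compose to the admissible triple $(m+m',\beta\beta',\pi\pi')$.

The first lemma shows that the rest of $x$ cannot systematically cancel the signal sent from $v$.

**Lemma 4.1.** For all $m$, $T$ and $s>0$, the triple $\big(m,\ \alpha^2s/4,\ \mathbb P(|X_m(T)|\ge s)/C_\Delta\big)$ is admissible.

*Proof.* The identity $\mathcal L_v^2-\mathcal L_v=\ell_v\ell_v^T$ gives
$$A_v^2-(2-\alpha)A_v+(1-\alpha)I=\alpha^2\ell_v\ell_v^T.\tag{8}$$
For $k=0,1,2$, let $E_k$ be the event that during $[0,1]$ node $v$ wakes up exactly $k$ times and no other node within distance two of $v$ wakes up. These events are disjoint, and each has probability at least $1/C_\Delta$.

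On $E_k$ we have $\Phi_1=A_v^k\Phi'$, where $\Phi'$ is generated by the remaining timers and $\ell_v^T\Phi'=\ell_v^T$. Let $\Phi''$ be the evolution over $(1,1+T]$. By (8),
$$\max_{k=0,1,2}|\ell_u^T\Phi''A_v^k\Phi'x|\ge\frac{\alpha^2}4|\ell_u^T\Phi''\ell_v|\,|\ell_v^Tx|.$$
The pair $(\Phi',\Phi'')$ is independent of the events $E_k$, so conditioning on it proves the claim. $\square$

In the next three lemmas, moments are computed with all entries outside a large ball held at zero. This replaces the $A_i$ by finite principal submatrices. As the ball grows, $X_m(T)$ is almost surely eventually constant. Lemma 4.2 passes to the limit by Fatou's lemma, and it makes the moments of orders $1$ and $p$ converge.

**Lemma 4.2.** $\mathbb E|X_m(T)|^{\bar p}\le C_\Delta\,\mathrm e^{7cT}\alpha^{\bar pm}$.

*Proof.* Root the tree at $v$. Let $x(t)=\Phi_t\ell_v$ and $M_u=\mathbb E|x_u|^{\bar p}$. Write $u^-$ for the parent of $u$, omitting its terms at the root, and let $j$ range over the children of $u$.

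Since $c^{\bar p-1}=\mathrm e$, a wake-up of $u$ leaves $|x_u|^{\bar p}$ at most
$$2\Big(\mathrm ec|x_u|^{\bar p}+\alpha^{\bar p}|x_{u^-}|^{\bar p}+\mathrm e\alpha\sum_j|x_j|^{\bar p}\Big).$$
A wake-up of $u^-$ leaves it at most $2|x_u|^{\bar p}+2\alpha^{\bar p}|x_{u^-}|^{\bar p}$. By convexity, a wake-up of $j$ increases it by at most $\alpha|x_j|^{\bar p}$. Thus
$$\dot M_u\le6cM_u+4\alpha^{\bar p}M_{u^-}+7\alpha\sum_jM_j.$$
The function $C_\Delta\mathrm e^{7ct}\alpha^{\bar p\operatorname{dist}(u,v)}$ is a supersolution that dominates the initial data. Summing over the star of $u$ gives the claim. $\square$

**Lemma 4.3 (Amplification at one node).** For every $B>1$, the triple $(0,B,B^{-p}/C_\Delta)$ is admissible.

*Proof.* Let $\vartheta=(c-1)^\delta$. Then $\mathbb E[(-\vartheta)^{N_v(T)}\Phi_T]=\mathrm e^{TG}$, with the symmetric matrix
$$G=-\vartheta A_v-I-\alpha\sum_{i\ne v}\mathcal L_i.$$
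We have $A_v\ell_v=(1-c-\alpha)\ell_v$ and
$$\sum_{i\ne v}\ell_v^T\mathcal L_i\ell_v=\Delta(\Delta+1)^2+2\Delta(\Delta-1)\le(\Delta+3)\|\ell_v\|^2.$$
Jensen's inequality for the spectral measure of $G$ gives
$$\mathbb E\big[(-\vartheta)^{N_v(T)}X_0(T)\big]\ge\exp\big(T[(c-1)^p-1-c-3\alpha]\big).$$
Also $\mathbb E\,\vartheta^{pN_v(T)/\delta}=\exp(T[(c-1)^p-1])$. By Hölder's inequality,
$$\mathbb E|X_0(T)|^p\ge\mathrm e^{aT},\qquad a=(c-1)^p-1-p(c+3\alpha).$$
Here $a\to\varepsilon/2$ as $\Delta\to\infty$, so $a>0$.

Put $S=\mathrm e^{7cT/(\bar p-p)}$. By Lemma 4.2, values above $S$ contribute at most $C_\Delta$ to this moment. Hence
$$\mathrm e^{aT}\le C_\Delta+p\log S\cdot\sup_{s>0}s^p\,\mathbb P(|X_0(T)|\ge s).$$
The supremum therefore tends to infinity with $T$. Lemma 4.1 now gives an admissible $(0,\beta_0,\pi_0)$ with $\beta_0^p\pi_0>1$, and so $\beta_0>1$. Compose $\lceil\log B/\log\beta_0\rceil$ copies of it. $\square$

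**Lemma 4.4 (Transport along a path).** Let $\tau=10^{-6}$. For all $m\ge1$,
$$\mathbb E|X_m(m\tau)|\ge(\alpha\tau/4)^m.$$

*Proof.* We test $X_m$ against a product of signs, one for each edge of the path.

*A weighted norm.* Extend the path to a ray $v_0,v_1,\dots$. Assign heights $h$ so that $h(v_j)=j$ and every node has one neighbor one level higher and all others one level lower. Let $W=1/(\alpha\sqrt\tau)$, so that $\sqrt\Delta\le W\le\Delta/2$. We use the norm $\|x\|_h=\sum_uW^{h(u)}|x_u|$ and its operator norm, for which $\|\mathrm{Adj}\|_h\le2W$.

*One time window.* Let $(v,w)=(v_{j-1},v_j)$. Let $E$ be the event that both nodes wake up during $[0,\tau]$ and that all wake-ups of $v$ precede those of $w$. Put
$$\chi=(-1)^{N_v(\tau)+N_w(\tau)-1}1_E.$$
We claim that
$$M_j:=\mathbb E[\chi\Phi_\tau]=\eta\,\mathbf e_w\mathbf e_v^T+R_j,\qquad\eta\ge\alpha\tau/3,\qquad\|R_j\|_h\le12\tau.\tag{9}$$

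Split each $A_i$ into its diagonal part $D_i$ and its off-diagonal part. Let $\Phi^{(k)}$ collect the terms of $\Phi_\tau$ with $k$ off-diagonal factors. Define $\Psi^{(k)}$ in the same way with $|D_i|$ in place of $D_i$, so that $|\Phi^{(k)}|\le\Psi^{(k)}$ entrywise. Since $\sum_i(|D_i|-I)=-2I$,
$$\mathbb E\Psi^{(k)}=\mathrm e^{-2\tau}\frac{(2\alpha\tau\,\mathrm{Adj})^k}{k!},\qquad\|\mathbb E\Psi^{(k)}\|_h\le\mathrm e^{-2\tau}\frac{(4\sqrt\tau)^k}{k!}.$$
Set $\eta=\mathbb E[\chi\Phi^{(1)}(w,v)]$. The other terms contribute to $\|R_j\|_h$ as follows.

- The terms with $k\ge2$ contribute at most $9\tau$.
- The $(v,w)$ entry of $\Phi^{(1)}$ contributes at most $2\alpha\tau/W\le\tau$.
- For any remaining entry $\psi$ of $\Psi^{(0)}$ or $\Psi^{(1)}$, some $z\in\{v,w\}$ is neither its row nor its column. Deleting the wake-ups of $z$ can only increase $\psi$. Hence $\mathbb E[\psi1_E]\le\mathbb E[\psi1_{\{N_z(\tau)\ge1\}}]\le(\mathrm e^\tau-1)\mathbb E\psi$. These entries contribute at most $2\tau$ in total.

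To bound $\eta$, consider $k\ge1$ wake-ups of $v$ followed by $l\ge1$ wake-ups of $w$. This pattern has probability $\mathrm e^{-2\tau}\tau^{k+l}/(k+l)!$. The off-diagonal factor can occur at any of these wake-ups. Summing over its position and averaging over the other timers, the conditional mean of $\chi\Phi^{(1)}(w,v)$ is
$$\alpha\,\mathrm e^{-\alpha(\Delta-1)\tau}(c-1)^{k+l-1}\Big(\sum_{i=0}^{k-1}\varrho^i+\sum_{i=0}^{l-1}\varrho^i\Big),\qquad\varrho=\frac{1-\alpha}{1-c}\in(-\tfrac12,0).$$
The bracket is at least one. Since $c\to\infty$ with $\Delta$,
$$\eta\ge\alpha\mathrm e^{-(c+2)\tau}\sum_{N\ge2}\frac{(N-1)(c-1)^{N-1}\tau^N}{N!}\ge\frac{\alpha\tau}2\big(\mathrm e^{-3\tau}-\mathrm e^{-(c+2)\tau}\big)\ge\frac{\alpha\tau}3.$$
This proves (9). In particular, $\|R_j\|_h\le\eta W/8$.

*Successive windows.* Let $\mathcal C_j=\{x:\|x\|_h\le2W^j|x_{v_j}|\}$. For $x\in\mathcal C_{j-1}$, (9) gives
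$$|(M_jx)_{v_j}|\ge\tfrac34\eta|x_{v_{j-1}}|,\qquad\|M_jx\|_h\le\tfrac54\eta W^j|x_{v_{j-1}}|.$$
Thus $M_j$ maps $\mathcal C_{j-1}$ into $\mathcal C_j$. We have $\ell_{v_0}\in\mathcal C_0$, and every $x\in\mathcal C_m$ satisfies $|\ell_{v_m}^Tx|\ge(\Delta-W)|x_{v_m}|\ge|x_{v_m}|$. The windows are independent and $|\chi|\le1$, so
$$\mathbb E|X_m(m\tau)|\ge|\ell_{v_m}^TM_m\cdots M_1\ell_{v_0}|\ge(\alpha\tau/4)^m.\qquad\square$$

**Lemma 4.5.** There is an admissible triple $(m,2,\pi)$ with $m\ge1$ and $\pi(\Delta/2)^m\ge16$.

*Proof.* Put $\beta_*=\alpha\tau/4>1/\Delta$ and $X=X_m(m\tau)$. Since $c=o(\log\Delta/\log c)$, we have $\mathrm e^{7c\tau}\alpha^{\bar p}\le1/\Delta$. Lemma 4.2 then gives $\mathbb E|X|^{\bar p}\le\beta_*^m/3$ for large $m$. By Lemma 4.4,
$$\beta_*^m\le\mathbb E|X|\le\tfrac23\beta_*^m+\int_{\beta_*^m/3}^1\mathbb P(|X|\ge s)\,ds.$$
So some $s\le1$ satisfies $s\,\mathbb P(|X|\ge s)\ge\beta_*^m/(C_\Delta m)$. By Lemma 4.1, there is an admissible $(m,\beta_1,\pi_1)$ with $\beta_1\le1$ and $\beta_1\pi_1\ge\beta_*^m/(C_\Delta m)$.

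Compose it with Lemma 4.3 for $B=2/\beta_1$. We obtain an admissible $(m,2,\pi)$ with
$$\pi\ge\frac{\pi_1\beta_1^p}{C_\Delta}\ge\frac{(\pi_1\beta_1)^p}{C_\Delta}\ge\frac{\beta_*^{pm}}{C_\Delta m^p}.$$
Finally,
$$\frac\Delta2\beta_*^p\ge\frac{c\tau}8\Delta^{-\delta},\qquad\delta\log\Delta=\Big(\frac{2+\varepsilon/2}{2+\varepsilon}+o(1)\Big)\log c.$$
Hence $\Delta\beta_*^p/2>1$ for large $\Delta$, and any sufficiently large $m$ works. $\square$

### 4.2 Finite graphs

**Theorem 4.6.** For every $\varepsilon>0$ there is $\Delta_0$, and for every $\Delta\ge\Delta_0$ there is $g_0$, with the following property. Let $\mathcal G$ be connected and $\Delta$-regular with girth at least $g_0$, let Assumption 2.2 hold, and let $\alpha\ge(2+\varepsilon)\sigma\theta(\Delta)$. Take $d=2$, $g_i=0$ and
$$Q_i=\operatorname{diag}\Big(\sigma,\ \frac\alpha{(2+\varepsilon)\theta(\Delta)}\Big)\qquad\text{for all }i,$$
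so that each $f_i$ has convexity parameter exactly $\sigma$. If the second components of the initial $x_i^\star$ are not all equal, then Algorithm 1 satisfies
$$\liminf_{t\to\infty}\frac1t\log\big(\Gamma(y(t))-\Gamma^\star\big)>0\qquad\text{almost surely.}$$

*Proof.* After scaling, the second coordinate follows (2) with the parameters of this section. Put $[x]=\max_e|b_e^Tx|$. Each $A_i$ is invertible, with eigenvalues $1$, $1-\alpha$ and $1-c-\alpha$, so $[x(t)]>0$ for all $t$. It suffices to show that $[x(t)]$ grows exponentially.

Fix $m$, $\pi$ and the associated time $T$ from Lemma 4.5. Let $J$ be an integer, chosen in Step 4. The constants in Steps 1–3 depend neither on $J$ nor on $\mathcal G$.

*Step 1: doubling both the signal and the number of nodes that carry it.* Choose $R>m+1$ so that, on the tree, the exploration from $u$ stays within distance $R$ with probability at least $1-\pi/2$. Take $g_0>\max\{2R+6,\,2^J\Delta^{m+1}\}$.

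Suppose that $|\ell_v^Tx|\ge s$ on a nonempty set $S$ of at most $2^J$ nodes. Let $B_j$ be the set of nodes within distance $j$ of $S$. Since $|B_m|<g_0$, the set $B_m$ induces a forest. Counting the edges that meet $B_j$ gives $|B_{j+1}|\ge\Delta|B_j|/2$ for $j<m$. Thus $U=B_m\setminus B_{m-1}$ has at least $\frac12(\Delta/2)^m|S|$ nodes.

For $u\in U$, let $F_u$ be the event that the exploration from $u$ stays within distance $R$ and $|\ell_u^T\Phi_Tx|\ge2s$. The ball of radius $R+2$ about $u$ is a tree, so $\mathbb P(F_u)\ge\pi/2$. The event $F_u$ depends only on the timers within distance $R+1$ of $u$.

The count $\Xi=\sum_{u\in U}1_{F_u}$ therefore satisfies $\mathbb E\Xi\ge4|S|$ and $\operatorname{Var}\Xi\le D\,\mathbb E\Xi$, where $D=\Delta^{2R+3}$. Cantelli's inequality gives
$$\mathbb P(\Xi<2|S|)\le\frac D{D+|S|}.\tag{10}$$

*Step 2: producing a first signal.* Let the edge $\{v,w\}$ attain $[x]$, and let $u\ne v$ be a neighbor of $w$. Then $|\ell_u^TA_vx-\ell_u^Tx|=\alpha[x]$. So $|\ell_u^TA_v^kx|\ge\alpha[x]/2$ for some $k\in\{0,1\}$.

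With probability at least a constant $\pi_*>0$, node $v$ wakes up exactly $k$ times during $[0,T]$ and no other node within distance four of $u$ wakes up. In that case $|\ell_u^T\Phi_Tx|\ge\alpha[x]/2$.

*Step 3: bounding the loss after a failure.* For a given edge $e$, we have $b_e^TA_i^{-1}=b_e^T$ for all but at most $2\Delta$ nodes $i$. For those nodes, $b_e^T(A_i^{-1}-I)$ is a zero-sum vector on the star of $i$. Hence $b_e^TA_i^{-1}$ is a combination of edge vectors whose coefficients have absolute sum at most $C_\Delta$.

Iterating, $b_e^T\Phi_t^{-1}$ is such a combination with absolute sum $\Sigma_t$, where $\Sigma_0=1$ and $\frac d{dt}\mathbb E\Sigma_t\le2\Delta C_\Delta\mathbb E\Sigma_t$. Choosing $e$ to attain $[x]$ gives $[x]\le\Sigma_T[\Phi_Tx]$. Since $(\log^+z)^2\le z$,
$$\mathbb E\Big(\log^+\frac{[x]}{[\Phi_Tx]}\Big)^2\le C_1^2\tag{11}$$
for a constant $C_1$ independent of $x$.

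*Step 4: repeated runs.* A run from a state $x^0$ consists of stages $0,\dots,J$, each of length $T$. Stage $j$ succeeds if, at its end, at least $2^j$ nodes satisfy $|\ell_u^Tx|\ge2^{j-1}\alpha[x^0]$. The run stops at the first failed stage or after stage $J$.

By Step 2 and (10), the conditional failure probabilities are at most
$$\phi_0=1-\pi_*,\qquad\phi_j=\frac D{D+2^{j-1}}\quad(j\ge1).$$
So all stages succeed with probability at least $\pi_*\mathrm e^{-2D}$. Success of stage $j$ implies $[x]\ge2^j\alpha[x^0]/(2\Delta)$. By (11) and Cauchy–Schwarz, the expected logarithmic loss due to failure at stage $j$ is at most $C_1\sqrt{\phi_j}$. The final state $x^1$ of the run thus satisfies
$$\mathbb E\log\frac{[x^1]}{[x^0]}\ge\log\frac\alpha{2\Delta}+\pi_*\mathrm e^{-2D}J\log2-C_1\sum_{j\ge0}\sqrt{\phi_j}.$$
The series converges. Choose $J$ so that the right side is at least one.

Start a new run whenever one ends. Each run lasts at most $(J+1)T$, and each wake-up changes $\log[x]$ by a bounded amount. The largest change of $\log[x]$ within a run therefore has uniformly bounded conditional second moment. By the strong law for martingale differences, $\log[x]\ge k-o(k)$ after $k$ runs, almost surely. By Borel–Cantelli, the change within the $k$-th run is $o(k)$. This proves the theorem. $\square$

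Regular graphs of every degree $\Delta\ge3$ and arbitrarily large girth exist [12]. On the problems above, rule (1) gives $1/L_i=\sigma/\sqrt{4\Delta+1}$, which lies in the divergent range for large $\Delta$.

Combining Theorems 3.4 and 4.6 gives the threshold.

**Corollary 4.7.** Let $\alpha^*(\mathcal G)$ be the supremum of the step-sizes for which, under Assumption 2.2, $\Gamma(y(t))\to\Gamma^\star$ in probability on all problems that satisfy Assumption 2.1 with identical Hessians. For every $\varepsilon>0$, all sufficiently large $\Delta$, and all $\Delta$-regular Ramanujan graphs of sufficiently large girth,
$$(2-\varepsilon)\,\sigma\theta(\Delta)\le\alpha^*(\mathcal G)\le(2+\varepsilon)\,\sigma\theta(\Delta).$$

Ramanujan graphs of arbitrarily large girth exist whenever $\Delta-1$ is a prime congruent to $1$ modulo $4$ [13].

## 5 An eight-node example

The degrees and girths needed in Section 4 are extremely large. With unequal convexity parameters, rule (1) already fails on a small network, because neighbors with short steps provide little damping.

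Join each of the nodes $1,2$ to each of the nodes $3,\dots,8$. Let $d=1$, $g_i=0$ and
$$f_1(x)=\tfrac12x^2-x,\qquad f_2(x)=\tfrac1{200}x^2,\qquad f_j(x)=50x^2+I_{\{0\}}(x)\quad(j\ge3),$$
where $I_{\{0\}}$ is zero at the origin and $+\infty$ elsewhere. This problem meets the assumptions of [1] with $\sigma_1=1$, $\sigma_2=1/100$ and $\sigma_j=100$. Start from zero multipliers and use $\alpha_i=1/L_i$. Then $\alpha_1>1/2.7$, and $\alpha_j<0.01$ for $j\ge3$.

All primal variables other than $x_1^\star$ stay at zero, while $x_1^\star(0)=1$. A wake-up of node $1$ multiplies $x_1^\star$ by $1-6\alpha_1$. A wake-up of node $j\ge3$ multiplies it by $1-\alpha_j$. By the law of large numbers, almost surely
$$\lim_{t\to\infty}\frac1t\log|x_1^\star(t)|>\log1.2+6\log0.99>0.$$
Hence $\Gamma(y(t))-\Gamma^\star=\frac12x_1^\star(t)^2$ diverges.

## 6 Conclusions

For unconstrained diagonal quadratic costs and exponential timers, the largest common step-size that is almost surely safe on all connected graphs of degree at most $\Delta$ has order $\sigma\log\Delta/(\Delta(\log\log\Delta)^2)$ as $\Delta\to\infty$. The leading constant lies between $2/3$ and $2$. For identical Hessians on Ramanujan graphs of large girth it equals $2$.

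These results concern stability, and we do not claim that longer steps converge faster. Theorem 4.6 also limits the step-size over the full class of [1], which allows nonquadratic costs and local constraints. Whether the gain over $\sigma/\Delta$ persists for that class remains open, as does the exact constant over all graphs.

## Appendix A: Moments of Poisson integrals

We use the following standard form of the von Bahr–Esseen inequality [14].

**Lemma A.1.** Let $1<p\le2$ and $a\in\mathbb R$. Let the $\phi_i$ be predictable, with $\int_0^t\mathbb E|\phi_i|^pds<\infty$. Then
$$\mathbb E\Big|a+\sum_i\int_0^t\phi_i\,d\tilde N_i\Big|^p\le|a|^p+2\sum_i\int_0^t\mathbb E|\phi_i|^p\,ds.$$

*Proof.* The function $\operatorname{sgn}(u)|u|^{p-1}$ is $(p-1)$-Hölder with constant at most $2$. Hence
$$|u+v|^p-|u|^p-p\operatorname{sgn}(u)|u|^{p-1}v\le2|v|^p.$$
The compensator of the $p$-th absolute power of the martingale therefore has density at most $2\sum_i|\phi_i|^p$. Localization and Fatou's lemma finish the proof. $\square$
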